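# A Cube-Root Threshold for Change-Point Detection Using Mixed Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_0$-penalized estimator of structural breaks can be written as a Big-M mixed integer quadratic program, and it is consistent for a wide range of penalties $\lambda$. We ask how large a search tree is needed to prove optimality when the data come from the regression model itself. The answer depends on the true number of breaks $m^*$ and on $\kappa=\gamma M^2T/\lambda^3$, where $\gamma$ is the energy of a Brownian taut string. If $M$ is at least 1.5 times the largest break and $m^*+\kappa\to\infty$, the smallest tree that branches on single variables has $\lambda^{(1+o_p(1))(m^*+3\kappa)}$ leaves. A polynomial tree of this kind exists if and only if $m^*$ is bounded and $\lambda$ is at least of order $T^{1/3}$. At the threshold we find the degree of the polynomial. Below it, with $m^*=O(\kappa)$, every way of branching on the binary variables needs $e^{c\kappa}$ leaves. For Gaussian level shifts, branching on the number of breaks in an interval is optimal up to a constant in the exponent and a logarithmic factor.

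## 1 Introduction

Least squares dating of multiple breaks is a standard tool of time series econometrics (Bai and Perron, 1998). It is usually carried out by dynamic programming (Bai and Perron, 2003) or replaced by a convex problem such as the group fused LASSO (Qian and Su, 2016). Prokhorov, Radchenko, Semenov and Skrobotov (2024), henceforth PRSS, state the $\ell_0$-penalized problem as a mixed integer optimization (MIO) problem. A general solver can then handle side constraints and return a proof of optimality with the estimate.

That proof is a branch-and-bound tree, and the statistical theory says nothing about its size. With light-tailed data and a fixed number of breaks at fixed sample fractions, the consistency theorem of PRSS covers every penalty $\lambda=T^a$ with $0<a<1$. It is natural to ask whether these penalties are also alike computationally.

Lower bounds on tree size go back to Jeroslow (1974) and Chvátal (1980). For general disjunctions they were obtained, on specially constructed families, by Dadush and Tiwari (2020), Dey, Dubey and Molinaro (2023), and Gläser and Pfetsch (2023). Closest in spirit to our work, Dey and Shah (2022) construct lot-sizing instances that need exponential trees although dynamic programming solves them. In the other direction, Dey, Dubey and Molinaro (2021) and Borst et al. (2023) turn small integrality gaps into polynomial trees for random programs with few constraints. Meng, Gómez and Mazumder (2026) and Xu et al. (2026) give polynomial upper bounds for other statistical MIO problems in fixed dimension. For change-points, Narula, Dey and Xie (2026) derive tighter formulations and compare running times. We are not aware of any earlier bound on the tree size of the PRSS problem.

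In this paper we obtain matching upper and lower bounds for typical data from the break model. They show that the range of consistent penalties splits at $T^{1/3}$. The main results allow several regressors, dependent errors and a growing number of breaks. They concern the MIO formulation: the underlying segmentation problem remains solvable by dynamic programming.

Section 2 defines the trees. Section 3 states the assumptions and results, Section 4 applies them to two designs, and Section 5 concludes. Proofs are in the Appendices.

## 2 Methodology

The data follow
$$y_t=x_t^\top\beta_t^*+u_t,\qquad t=1,\dots,T,$$
with $x_t\in\mathbb R^p$. Write $\Delta\beta_t=\beta_{t+1}-\beta_t$. The dates at which $\Delta\beta^*_t\neq0$ are $t_1<\dots<t_{m^*}$, and the break sizes are $J_j=|\Delta\beta^*_{t_j}|_\infty$. The shortest regime has length $I_{\min}=\min_j(t_j-t_{j-1})$, where $t_0=0$ and $t_{m^*+1}=T$.

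For $z\in\mathbb R^{T-1}$ let $z(I)=\sum_{t\in I}z_t$ and $|z|=\sum_tz_t$. The PRSS problem is
$$\min_{\beta,z}\ \sum_{t=1}^T(y_t-x_t^\top\beta_t)^2+\lambda|z|\quad\text{s.t.}\quad|\Delta\beta_t|_\infty\le Mz_t,\quad z_t+z_{t+1}\le1,\quad z_t\in\{0,1\}.\tag{1}$$
A *relaxed point* satisfies these constraints with $z_t\in[0,1]$. Let $\Phi(\beta,z)$ be the objective minus $\sum_tu_t^2+\lambda m^*$, its value at the truth. Let $\mathrm{OPT}$ be the minimum of $\Phi$ in (1).

We call a convex set $P\subset\mathbb R^{T-1}$ *pruned* if $\Phi\ge\mathrm{OPT}$ at every relaxed point with $z\in P$. Every leaf of a completed branch-and-bound run is pruned in this sense. We study three quantities.

- $N_{\rm var}$ is the least number of leaves in a tree that branches on $z_t=0$ or $z_t=1$ and has only pruned leaves.
- $N_{\rm cnt}$ is the same minimum for branchings $z(I)\le k$ or $z(I)\ge k+1$, where $I$ is an interval and $k$ an integer.
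- $N_{\rm all}$ is the least number of pruned convex sets that cover all feasible binary $z$.

Thus $N_{\rm all}\le N_{\rm cnt}\le N_{\rm var}$. The minima are taken after seeing the data, so the lower bounds hold for any branching rule and any warm start.

**Remark 1.** The bound $N_{\rm all}$ also applies when a solver adds cutting planes that are valid for the mixed integer feasible set of a node. Suppose $(\beta,z)$ is a relaxed point and $z$ is an average of feasible binary vectors $z^i$. Then $(\beta,z)$ is the same average of feasible points $(\beta^i,z^i)$, where $\beta^i_1=\beta_1$ and $\Delta\beta_t^i=z_t^i\Delta\beta_t/z_t$, with $0/0=0$. Hence such cuts do no more than replace a node by the convex hull of its binary vectors. Cuts and reformulations that use the objective are not covered.

## 3 Asymptotic properties

All limits are taken as $T\to\infty$, and "w.h.p." means with probability tending to one.

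**Assumption A1.** The numbers $p$ and $M$ are fixed, and $0<\underline J\le J_j\le\bar J<M$ for constants $\underline J,\bar J$. The penalty satisfies $\lambda\to\infty$ and $\lambda/I_{\min}\to0$.

**Assumption A2.** There are positive definite matrices $\Sigma$ and $\Omega$ such that:

(i) for each $T$, possibly on an enlarged probability space, there is a Brownian motion $B$ with covariance $\Omega$ for which $\max_{t\le T}|\sum_{s\le t}x_su_s-B(t)|_\infty=o_p(\lambda)$;

(ii) for some integers $1\le\ell=o(\lambda^{1/2})$, we have $|I|^{-1}\sum_{t\in I}x_tx_t^\top=\Sigma+o_p(1)$ uniformly over intervals with $\ell\le|I|\le2\ell$.

For level shifts ($x_t=1$) with i.i.d. Gaussian errors, A2 holds whenever $\lambda\to\infty$. It also holds for $\lambda\ge T^a$, $a>0$, if $(x_t,u_t)$ are i.i.d. with all moments finite, $\mathbb Ex_tu_t=0$ and nonsingular $\Sigma,\Omega$. There, (i) follows from Einmahl (1989), and (ii) from Rosenthal's inequality and a union bound. For approximations of type (i) under dependence, see Berkes, Liu and Wu (2014) and Karmakar and Wu (2020).

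Define the taut string energy
$$\mathcal T_L=\min\Big\{\int_0^L\psi'^\top\Sigma^{-1}\psi':\ |\psi-B|_1\le\tfrac12\text{ on }[0,L],\ \ \psi=B\text{ at }0\text{ and }L\Big\}.$$
Lemma 2 shows that $\gamma=\lim_{L\to\infty}\mathbb E\mathcal T_L/L$ exists and lies in $(0,\infty)$. For a standard Wiener process and a tube of total width $r$, the least value of $L^{-1}\int_0^L\psi'^2$ converges almost surely and in mean (Lifshits and Setterqvist, 2015). The limit is $\pi^2/(6r^2)$ (Lifshits and Podchishchailov, 2024). Therefore
$$\gamma=\frac{\pi^2\Omega^2}{6\Sigma}\qquad\text{when }p=1.$$
Our results are stated in terms of
$$\kappa=\frac{\gamma M^2T}{\lambda^3},\qquad g_j=1-\frac{J_j}M,\qquad\Gamma=\max\Big\{m^*,\ 3\kappa+\sum_{j=1}^{m^*}\min(1,3g_j)\Big\}.$$
If $M\ge1.5\bar J$, then $\Gamma=m^*+3\kappa$.

**Theorem 1.** *Suppose that A1 and A2 hold. If $m^*+\kappa\to\infty$, then*
$$\frac{\log N_{\rm var}}{\Gamma\log\lambda}\xrightarrow{p}1.$$
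*In general, $\log N_{\rm var}=O_p(\log T)$ if and only if $m^*=O(1)$ and $T^{1/3}=O(\lambda)$.*

*Proof:* See Appendix C.

**Remark 2.** The formula can be read as follows. The relaxation of (1) is essentially a fused LASSO with weight $\lambda/M$. It saves $\lambda g_j$ by underpaying for the $j$th true break, and about $\lambda\kappa$ by fitting noise. Each spurious break forced by branching gives back about $\lambda$. So the tree must enumerate about $\kappa$ spurious breaks, at a cost of $T/\kappa\asymp\lambda^3$ each. For each true break it either enumerates about $\lambda$ nearby dates or tolerates $g_j$ further spurious breaks.

At the threshold we can identify the order of $N_{\rm var}$ itself.

**Theorem 2.** *Suppose that A1 and A2 hold, that $m^*$ and the $J_j$ are fixed, and that $\kappa\to\kappa_0\in(0,\infty)$. Let*
$$\chi=\min_{A\subset\{1,\dots,m^*\}}\Big\{|A|+3\Big\lceil\kappa_0+\sum_{j\notin A}g_j\Big\rceil\Big\}.$$
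*Assume that none of the numbers being rounded is an integer, and that $\chi>m^*$, which is automatic if $M\ge1.5\bar J$. Then there are constants $c,C>0$ such that w.h.p.*
$$cT^{\chi/3}\le N_{\rm var}\le CT^{\chi/3}.$$
*In particular, $N_{\rm var}$ is of order $T^{\lceil\kappa_0\rceil}$ when there are no breaks.*

*Proof:* See Appendix C.

The next result shows that the exponent $1/3$ persists under any form of branching on $z$.

**Theorem 3.** *Suppose that A1 and A2 hold, $\kappa\to\infty$ and $m^*=O(\kappa)$. Then $N_{\rm all}\ge e^{c\kappa}$ w.h.p., for a constant $c>0$.*

*Proof:* See Appendix D.

The exponents in Theorems 1 and 3 differ by a factor of order $\log\lambda$. For level shifts, branching on counts removes this factor.

**Theorem 4.** *Suppose that A1 holds, $x_t=1$, and the $u_t$ are i.i.d. $N(0,\sigma^2)$. There are constants $c,C>0$ such that*
$$N_{\rm cnt}=O_p\big(e^{C(m^*+\kappa)}\log\lambda\big)$$
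*and, if $m^*+\kappa\to\infty$, then $N_{\rm all}\ge e^{c(m^*+\kappa)}$ w.h.p.*

*Proof:* See Appendix E.

**Remark 3.** The trees that attain Theorems 1 and 2 order the variables using the true breaks, so these upper bounds are existence statements. The tree in Theorem 4 fixes the number of breaks in each interval of a coarse partition and then repeatedly halves the intervals. If $T/I_{\min}=O(m^*+1)$, it can start from an equally spaced partition and needs no knowledge of the break dates.

## 4 Examples

### 4.1 One break in a scalar regression

The first one-break design of PRSS has $x_t\sim N(0,1)$, $u_t\sim N(0,\sigma^2)$ and $J_1=1$. Hence
$$\kappa=\frac{\pi^2\sigma^4M^2T}{6\lambda^3}.$$
Take $M=4$. As $\kappa_0$ passes through $(0,\frac14)$, $(\frac14,1)$, $(1,\frac54)$ and $(\frac54,2)$, Theorem 2 gives smallest trees of order $T$, $T^{4/3}$, $T^2$ and $T^{7/3}$. For $\lambda=T^a$ with $0<a<1/3$, the estimator is still consistent, but Theorem 3 gives $N_{\rm all}\ge\exp(cT^{1-3a})$.

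### 4.2 Level shifts

Consider Gaussian level shifts with $m^*$ fixed and $I_{\min}\asymp T$. For a BIC-type penalty $\lambda=a\log T$,
$$\log N_{\rm var}=(1+o_p(1))\frac{\pi^2\sigma^4M^2}{2a^3}\,\frac{T\log\log T}{(\log T)^3}.$$
The information criterion used by PRSS corresponds, to first order, to $\lambda\asymp\sqrt T$, which is on the polynomial side. Even there, inequality (9) in Appendix C gives $N_{\rm var}\ge cT^{m^*/2}$ w.h.p., while Theorem 4 gives $N_{\rm cnt}=O_p(\log T)$.

## 5 Conclusion

Penalties that give the same asymptotic guarantees for the break estimator can require very different proofs of optimality. For the Big-M formulation the dividing line is $\lambda^3\asymp M^2T$. The results favor large penalties, a tight $M$, and branching on counts. They are asymptotic, and we have not tested them on a solver. We leave open the best constant in Theorem 4 and its extension to general regressors.

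# Appendices

Throughout, $m=m^*$, $\mu=\lambda/M$ and $R=m+\kappa+1$, so that $\gamma T/\mu^2=\kappa\lambda$. The positive constants $c,C$ do not depend on $T$ or on the small parameters $\epsilon,\delta,\eta$, unless a subscript says so. For $h=(h_1,\dots,h_T)$ with $h_t\in\mathbb R^p$, put
$$\xi_t=B(t)-B(t-1),\quad\|h\|^2=\sum_th_t^\top\Sigma h_t,\quad G(h)=2\sum_t\xi_t^\top h_t-\|h\|^2,\quad V(h)=\sum_t|\Delta h_t|_\infty.$$
Let $V_I(h)$ be the part of $V(h)$ with $t,t+1\in I$. At a relaxed point, $h$ always means $\beta-\beta^*$. For large $T$ the truth is feasible, so $\mathrm{OPT}\le0$. Also $m\lambda\le T\lambda/I_{\min}=o(T)$. Case distinctions on deterministic sequences are made along subsequences.

## Appendix A: Preliminaries

**Lemma 1.** *For every $\epsilon>0$, w.h.p. all relaxed points satisfy*
$$\big|\Phi+G(h)-\lambda(|z|-m)\big|\le\epsilon\|h\|^2+\epsilon\lambda(|z|+m+1).$$

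*Proof.* With $\|h\|_x^2=\sum(x_t^\top h_t)^2$, we have
$$\Phi=\|h\|_x^2-2\sum u_tx_t^\top h_t+\lambda(|z|-m).$$
The constraints give $|\Delta h_t|_\infty\le2M$ and $V(h)\le M(|z|+m)$.

Let $r=o_p(\lambda)$ be the maximum in A2(i). Summation by parts and the bound $|h_T|_\infty\le V(h)+C\|h\|/\sqrt T$ give
$$2\Big|\sum(x_tu_t-\xi_t)^\top h_t\Big|\le CrV(h)+\tfrac\epsilon2\|h\|^2+C_\epsilon r^2/T.$$
Here $r^2/T=o_p(\lambda)$, because $\lambda\le T$.

Next, split the sample into intervals with lengths in $[\ell,2\ell]$. On each, let $\bar h$ equal the first value of $h$. By A2(ii), $\|\bar h\|_x=(1+o_p(1))\|\bar h\|$ uniformly in $h$, and w.h.p.
$$\|h-\bar h\|^2+\|h-\bar h\|_x^2\le C\ell\sum_IV_I(h)^2\le C\ell^2V(h).$$
The triangle inequality now gives $\big|\|h\|_x^2-\|h\|^2\big|\le\frac\epsilon2\|h\|^2+C_\epsilon\ell^2V(h)$. Since $\ell^2=o(\lambda)$, the lemma follows. ∎

For a step function $\phi:[0,L]\to\mathbb R^p$, let $V(\phi)$ be the sum of the sup-norms of its jumps, and set
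$$H(\phi)=2\int\phi^\top dB-\int\phi^\top\Sigma\phi-V(\phi).$$
Let $\mathcal T_L^0$ be the supremum of $H$ over step functions that vanish near both endpoints. The duality below is the usual taut string representation (Mammen and van de Geer, 1997). For $p=1$, the limit statements are due to Lifshits and Setterqvist (2015).

**Lemma 2.** *We have $\mathcal T_L=\sup_\phi H(\phi)$. Both $\mathbb E\mathcal T_L/L$ and $\mathbb E\mathcal T_L^0/L$ converge to the same $\gamma\in(0,\infty)$. Moreover, $\mathbb E\mathcal T_L\le(1+\epsilon)\gamma L+C_\epsilon$ for all $L,\epsilon>0$.*

*Proof.* Restrict the jumps to a finite grid, write $-|d|_\infty=\min_{|v|_1\le1/2}2v^\top d$ for each jump $d$, and apply the minimax theorem. This identifies $\sup H$ with the least energy of a path that is pinned at both ends and lies in the tube at the grid points. Refining the grid and using weak compactness gives $\sup H=\mathcal T_L$. In the same way, $\mathcal T_L^0$ is the least energy in the tube with free ends.

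A fine polygonal interpolation of $B$ shows that $\mathcal T_L<\infty$. Optimizing over the scale of $\phi$ gives
$$\mathcal T_L^{1/2}=\sup_{\phi\ne0}\frac{\big(\int\phi^\top dB-V(\phi)/2\big)_+}{\big(\int\phi^\top\Sigma\phi\big)^{1/2}}.\tag{2}$$
This is the positive part of an almost surely finite supremum of Gaussian variables with bounded variances. By Gaussian concentration it has all moments.

By Brownian scaling, the problem on an interval of length $n$ with $V$ multiplied by $\rho$ has the law of $\mathcal T_{n/\rho^2}$. Hence $\mathbb E\mathcal T_L$ is nondecreasing in $L$. It is subadditive, because pinned paths can be concatenated. Fekete's lemma gives the finite limit $\gamma$.

For $L\ge2$, let $\psi$ be the optimal free path and $\psi_1$ the optimal pinned path on $[0,1]$. Replace $\psi(t)$ on $[0,1]$ by $t\psi(t)+(1-t)\psi_1(t)$, and do likewise at the right end. The new path is pinned and stays in the tube. Since $|\psi-\psi_1|_1\le1$, Minkowski's inequality gives
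$$(\mathbb E\mathcal T_L^0)^{1/2}\le(\mathbb E\mathcal T_L)^{1/2}\le(\mathbb E\mathcal T_L^0)^{1/2}+2(\mathbb E\mathcal T_1)^{1/2}+C.$$
So the two limits agree. Finally, $\mathbb E\mathcal T_L^0$ is positive and superadditive, whence $\gamma>0$. The stated upper bound follows from convergence and monotonicity. ∎

Given a partition of the sample into $n$ intervals $I$ with weights $\rho_I\in(0,\infty]$, define
$$\mathcal E=\sup_h\Big\{G(h)-\sum_I\rho_IV_I(h)\Big\},$$
where $\infty\cdot0=0$. Evaluating at $ah$, for $0<a\le1$, gives
$$G(h)+(1-a)\|h\|^2\le\mathcal E/a+\sum_I\rho_IV_I(h).\tag{3}$$

**Lemma 3.** *For a deterministic partition and weights, and any $\epsilon>0$ and $x\ge0$, with probability at least $1-e^{-x}$,*
$$\mathcal E\le(1+\epsilon)\gamma\sum_I|I|/\rho_I^2+C_\epsilon(n+x).$$

*Proof.* The supremum separates over the intervals. By scaling and Lemma 2, interval $I$ contributes at most $(1+\epsilon/2)\gamma|I|/\rho_I^2+C_\epsilon$ in expectation. The case $\rho_I=\infty$ follows by monotonicity in $\rho_I$. As in (2), $\mathcal E^{1/2}$ is a $C$-Lipschitz function of $\xi$. Hence $\mathcal E^{1/2}\le(\mathbb E\mathcal E)^{1/2}+C\sqrt x$ with probability at least $1-e^{-x}$. Squaring gives the result. ∎

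## Appendix B: Bounds on the relaxation

Given $w$, define the windows $W_j=\{t:|t-t_j|<w\}$ and their union $W$. For a relaxed point let $S=\{t:z_t=1\}$, $s=|S\setminus W|$ and $n_j=|S\cap W_j|$. Put
$$k_j=\begin{cases}\max(n_j,1)&\text{if $z$ is binary on }W_j,\\ \max(n_j,J_j/M)&\text{otherwise,}\end{cases}\qquad\iota=\begin{cases}0&\text{if $z$ is binary outside }W,\\1&\text{otherwise.}\end{cases}$$

**Lemma 4.** *(i) W.h.p., all relaxed points with $\Phi\le0$ satisfy $|z|\le CR$ and $\|h\|^2\le C\lambda R$.*

*(ii) For every $\epsilon>0$ there is $K$ such that, with $w=\lceil K\lambda\rceil$, w.h.p. all these points satisfy*
$$\Phi/\lambda\ge s+\sum_jk_j-m-\iota\kappa-\epsilon R.$$

*(iii) $\mathrm{OPT}=o_p(\lambda R)$, and an optimal solution has $|z|\le m+o_p(R)$.*

*Proof.* (i) Use a single interval with weight $\mu/4$. Lemma 3 with $x=\lambda$ gives $\mathcal E\le C\lambda R$ w.h.p. Combining (3) for $a=1/2$ with Lemma 1 for $\epsilon=1/4$, we get
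$$\Phi\ge\tfrac14\|h\|^2+\tfrac12\lambda|z|-C\lambda R.$$

(ii) Fix a small $\delta<\underline J/M$. For each possible pair $(S,\iota)$, cut the sample after every date in $S$ and after the dates $t_j\pm w$. Give weight $\delta\mu$ to the intervals inside the ranges $(t_j-w,t_j+w]$. Give the other intervals weight $\mu$ if $\iota=1$, and weight $\infty$ if $\iota=0$.

Apply Lemma 3 with $x=\sqrt\lambda(|S|+1)+Te^{-\sqrt\lambda}$. The failure probabilities sum to at most $2e^{-\sqrt\lambda}$, because $\sum_Se^{-\sqrt\lambda|S|}\le\exp(Te^{-\sqrt\lambda})$. When $|S|\le CR$, the number of intervals, $x$ and $mw/(\delta\mu)^2$ are all $o(\lambda R)$. So w.h.p. $\mathcal E\le\iota\kappa\lambda+2\delta\lambda R$ for all such pairs.

At a relaxed point with this $(S,\iota)$,
$$\sum_I\rho_IV_I(h)\le\lambda\{|z|-s-z(W)\}+\delta\lambda(|z|+m).$$
By (i), the error in Lemma 1 is $o_p(\lambda R)$ uniformly on $\{\Phi\le0\}$. Hence (3) with $a=1-\delta$ gives
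$$\Phi\ge\delta\|h\|^2+\lambda\{s+z(W)-m-\iota\kappa-C\delta R\}.\tag{4}$$

If $z(W_j)\ge J_j/M-\delta$, then $z(W_j)\ge k_j-\delta$. Otherwise $k_j\le1$, and $|h_{t+w}-h_t|_\infty\ge M\delta$ for every $t\in(t_j-w,t_j]$. In that case the range $(t_j-w,t_j+w]$ contributes at least $c\delta^3w$ to $\delta\|h\|^2$, which is at least $\lambda k_j$ once $K\ge1/(c\delta^3)$. These ranges are disjoint for large $T$. Substituting in (4) and taking $\delta$ small proves (ii).

(iii) For binary $z$ we have $\iota=0$ and $s+\sum k_j\ge\max(m,|z|)$. Apply (ii) at the optimum. ∎

The next lemma shows that the gain from fitting noise survives the removal of any small fraction of the dates.

**Lemma 5.** *For every $\epsilon\in(0,1)$ there are $\eta\in(0,1)$ and $K$ with the following property. Let $\rho\to\infty$ and $T/\rho^2\to\infty$. Then w.h.p., for every set $D$ of at most $\eta T$ dates, there is a sequence $f$ that jumps only at even dates outside $D$ and satisfies*
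$$|f_t|_\infty\le K/\rho,\qquad|\Delta f_t|_\infty\le K/\rho^3,\qquad G(f)-\rho V(f)\ge(1-\epsilon)\gamma T/\rho^2.$$

*Proof.* Choose $L$ with $\mathbb E\mathcal T_L^0>(1-\epsilon/2)\gamma L$. Since $B$ is continuous, $\mathcal T_L^0$ is a supremum over a countable family. By monotone convergence, the same strict inequality holds for $\mathbb E\max_{\mathcal G}H$, where $\mathcal G$ is a finite subfamily containing zero.

Let $H_a(\phi)$ be the least value of $H$ obtained by moving each jump of $\phi$ by at most $a$. We take $a$ so small that, for each $\phi\in\mathcal G$, the ranges of the jumps are disjoint and lie in $(0,L)$. As $a\downarrow0$, $H_a(\phi)\uparrow H(\phi)$. So we can fix $a$ and $K_0$ such that
$$Y=\min\{K_0,\max_{\mathcal G}H_a\}\in[0,K_0]\quad\text{has}\quad\mathbb EY>(1-\epsilon/2)\gamma L.$$

Cut $\lfloor T/(L\rho^2)\rfloor$ consecutive blocks of length $L\rho^2$ from $[0,T]$. Rescaling $B$ on each block gives independent copies $Y_i$ of $Y$, with maximizers $\phi_i\in\mathcal G$. By the law of large numbers, w.h.p. $\sum Y_i\ge(1-\epsilon/2)\gamma T/\rho^2$. This event does not depend on $D$.

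Given $D$, discard the blocks that contain at least $a\rho^2/4$ of its dates. There are at most $4\eta T/(a\rho^2)$ of them. For small $\eta$, the remaining $Y_i$ therefore sum to at least $(1-\epsilon)\gamma T/\rho^2$.

On each remaining block, stretch $\phi_i$ in time by $\rho^2$ and divide its values by $\rho$. Use zero elsewhere. Within distance $a\rho^2$ of each jump there are at least $a\rho^2/2$ even dates outside $D$. Move the jump to one of them, chosen uniformly at random. Every outcome is a sequence for which $G-\rho V$ is at least the sum of the remaining $Y_i$.

Let $f$ be the average of these sequences. Concavity of $G-\rho V$ gives the last inequality. The first holds because $\mathcal G$ is finite. The second holds because each jump has been spread evenly over at least $a\rho^2/2$ dates. ∎

## Appendix C: Proofs of Theorems 1 and 2

For $A\subset\{1,\dots,m\}$ write $\theta_A=\kappa+\sum_{j\notin A}g_j$. Fix $\epsilon>0$. We establish three claims and then combine them. The first follows Dey, Dubey and Molinaro (2021) in counting the nodes that fit within the integrality gap.

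**Claim 1.** *W.h.p., for every $A$,*
$$N_{\rm var}\le e^{C_\epsilon R}\big(T\lambda^{X_1}+\lambda^{X_2+1}\big),\tag{5}$$
*where*
$$X_1=|A|+3\lfloor\theta_A+\epsilon R\rfloor,\qquad X_2=\big\lfloor\max\{m,\ |A|+3(\theta_A-\kappa)\}+3\epsilon R\big\rfloor.$$

Take the windows of Lemma 4(ii), and order the variables in three stages:

1. the windows $W_j$ with $j\in A$;
2. the dates outside $W$;
3. the other windows, one at a time, in decreasing order of $g_j$.

At each node that is not pruned, branch on the next variable. A node with all variables fixed is pruned, so this gives a valid tree.

Every internal node contains a relaxed point with $\Phi<0$. Define $s,n_j,k_j,\iota$ for the node by counting only variables fixed at one and reading "binary" as "fixed". This can only decrease $s$ and $k_j$ and increase $\iota$. Lemma 4(ii) gives
$$s+\sum_jk_j\le m+\iota\kappa+\epsilon R.\tag{6}$$
Put $n=\sum_jn_j$.

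In the first two stages, $n_j=0$ and $k_j=1-g_j$ for $j\notin A$. Hence $s+\sum_{j\in A}k_j\le|A|+\theta_A+\epsilon R$. In the first stage $s=0$, so $n\le|A|+\lfloor\theta_A+\epsilon R\rfloor$. In the second, the $k_j$ with $j\in A$ are positive integers, and
$$n+3s\le|A|+3\Big\{s+\sum_{j\in A}(k_j-1)\Big\}.$$
In both stages, therefore, $n+3s\le X_1$.

In the third stage $\iota=0$, and (6) gives
$$n+3s\le\sum_j\{n_j+3(1-k_j)\}+3\epsilon R.$$
The $j$th term is at most 1 if $W_j$ is entirely fixed or $n_j\ge1$. Otherwise it equals $3g_j$. The windows of the first kind are those in $A$ together with an initial segment of the rest. Lengthening that segment changes the bound by the nondecreasing increments $1-3g_j$. The bound is thus largest when the segment is empty or complete, so $n+3s\le X_2$.

At a given depth, a node is determined by its set of ones. The number of sets with $n+3s\le X$ is at most
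$$\lambda^X(1+\lambda^{-1})^{|W|}(1+\lambda^{-3})^T\le\lambda^Xe^{C_\epsilon R}.$$
The first two stages have fewer than $T$ levels, and the third has at most $C_\epsilon m\lambda$. The number of leaves is one more than the number of internal nodes. This proves (5).

For the lower bound, take a small $\eta>0$ and put $v=\lfloor\eta\lambda\rfloor$. Let $U_j$ consist of the first $v$ even dates after $t_j$, and let $F$ be the set of all other even dates. Call a binary vector *standard* if it has exactly one 1 in each $U_j$ and its remaining ones lie in $F$. For a node of a variable branching tree, now let:

- $A$ be the set of $j$ for which a variable in $U_j$ is fixed at one;
- $d$ be the number of fixed variables in $F$;
- $s$ be the number of variables in $F$ fixed at one.

**Claim 2.** *If $\eta$ is small enough, then w.h.p. every pruned node that contains a standard vector satisfies*
$$s\ge\kappa\,\mathbf 1\{d\le\eta T\}+\sum_{j\notin A}g_j-\epsilon R.\tag{7}$$

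We may assume $s\le R$. Let $\tau_j$ be the position of the standard vector's one in $U_j$. Moving the $j$th break of $\beta^*$ to $\tau_j$, for every $j$, gives a sequence $\beta^*+h^\tau$. Here $h^\tau$ is bounded and supported on at most $2vm$ observations, so $\|h^\tau\|^2\le C\eta\lambda m$. Uniformly in $\tau$,
$$\Big|\sum_t\xi_t^\top h_t^\tau\Big|\le C\sum_j\max_{i\le2v}|B(t_j+i)-B(t_j)|_\infty=O_p(m\sqrt\lambda).$$

If $d>\eta T$ or $\kappa\le\epsilon/2$, set $f=0$. Otherwise take $f$ from Lemma 5, with accuracy $\epsilon/2$ and $\rho=\mu$. The set $D$ consists of the fixed dates in $F$ and all the $U_j$. It is small enough when $\eta$ is small, since $mv=o(T)$.

Set $\beta=\beta^*+h^\tau+f$. Let $z_t=1$ where the node fixes a one, and $z_t=|\Delta\beta_t|_\infty/M$ elsewhere. Then $z\in[0,1]^{T-1}$ for large $T$, and $z$ vanishes at odd dates and at dates fixed at zero. So $(\beta,z)$ is a relaxed point of the node, and
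$$|z|=s+m-\sum_{j\notin A}g_j+V(f)/M.$$

The cross term between $h^\tau$ and $f$ in $G(h^\tau+f)$ is $O(mv/\mu)=O(m)$. Also $|z|\le C_\epsilon R$ and $\|h\|^2\le C_\epsilon\lambda R$. Lemma 1 therefore gives, uniformly over nodes,
$$\Phi/\lambda\le s-\sum_{j\notin A}g_j-\kappa\mathbf 1\{d\le\eta T\}+\tfrac\epsilon2R+C\eta m+o_p(R).$$
At a pruned node the left side is at least $\mathrm{OPT}/\lambda=o_p(R)$. This proves (7).

**Claim 3.** *Let $b=\lfloor\eta T/(R+1)\rfloor$. W.h.p.,*
$$N_{\rm var}\ge\min\big\{v^{|A|}b^s:\ A\subset\{1,\dots,m\},\ s\in\mathbb Z_{\ge0},\ s\ge\theta_A-\epsilon R\big\},\tag{8}$$
$$N_{\rm var}\ge\min\Big\{v^{|A|}:\ \sum_{j\notin A}g_j\le\epsilon R\Big\}.\tag{9}$$

Fix data for which Claim 2 holds, and take a smallest tree. No variable repeats along any of its paths. We follow a random path from the root. Draw $\tau_j$ uniformly from $U_j$, and answer a query on $t\in U_j$ by $\mathbf 1\{t=\tau_j\}$. Answer queries on odd dates by zero. Group the queries on $F$, in the order they arrive, into batches of $b$. In each batch answer one at a single uniformly drawn position and zero elsewhere. All draws are independent.

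The leaf reached contains a standard vector and has $d\le(s+1)b$. If $s\le R$, then $d\le\eta T$ and (7) gives $s\ge\theta_A-\epsilon R$. If $s>R$, this inequality is immediate.

The leaf determines $\tau_j$ for $j\in A$, and the drawn positions in the first $s$ batches. It is therefore reached with probability at most $v^{-|A|}b^{-s}$. These probabilities sum to one, which gives (8). For (9), answer every query on $F$ by zero and use (7) with $s=0$.

**Proof of Theorem 1.** Take $A=\{j:g_j\ge1/3\}$ in (5). Then $X_1,X_2\le\Gamma+3\epsilon R$. Since
$$\log T\le3\log\lambda+\log R+C,\tag{10}$$
we obtain w.h.p.
$$\log N_{\rm var}\le(\Gamma+3\epsilon R+3)\log\lambda+C_\epsilon R.\tag{11}$$

Suppose $R\to\infty$, so that $\Gamma\asymp R$. Because $g_j\ge1-\bar J/M$ and $\log v\sim\log\lambda$, inequality (9) gives
$$\log N_{\rm var}\ge(m-C\epsilon R)\log\lambda.$$
If $\kappa\le\epsilon R$, then $\Gamma\le m+3\epsilon R$ and this bound suffices. Otherwise $\log b\sim3\log\lambda$, and (8) also gives
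$$\frac{\log N_{\rm var}}{\log\lambda}\ge\min_A(|A|+3\theta_A)-C\epsilon R=3\kappa+\sum_j\min(1,3g_j)-C\epsilon R.$$
In either case $\log N_{\rm var}\ge(\Gamma-C\epsilon R)\log\lambda$ w.h.p. As $\epsilon$ is arbitrary, this and (11) prove the limit.

If $R$ is bounded, (11) gives $\log N_{\rm var}=O_p(\log T)$. If $R\to\infty$ along a subsequence, then (10) gives $\Gamma\log\lambda/\log T\to\infty$ along it. Finally, $R$ is bounded exactly when $m=O(1)$ and $T^{1/3}=O(\lambda)$. ∎

**Proof of Theorem 2.** Here $R$ is bounded, $v\asymp\lambda$ and $b\asymp T\asymp\lambda^3$. For small $\epsilon$ and large $T$, the constraint in (8) forces $s\ge\lceil\kappa_0+\sum_{j\notin A}g_j\rceil$. Hence $N_{\rm var}\ge c\lambda^\chi$.

For the upper bound, let $A$ attain $\chi$. For small $\epsilon$ and large $T$, non-integrality gives $X_1=\chi-3$. Both $m$ and $|A|+3\sum_{j\notin A}g_j$ are smaller than $\chi$, so $X_2\le\chi-1$. Now (5) gives $N_{\rm var}\le C\lambda^\chi$. ∎

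## Appendix D: Proof of Theorem 3

Take $\eta$ and $K$ from Lemma 5 with $\epsilon=1/2$, and set
$$\rho=\frac{8K\lambda}{M\gamma},\qquad q=\frac{2K}{M\rho^3}.$$
Then $q\to0$, $qT\asymp\kappa$ and $\lambda qT=\gamma T/(4\rho^2)$.

Let $F$ now be the set of even dates at distance at least 2 from every $t_j$. Fix the data. Let $Z$ have ones at the $t_j$, independent Bernoulli$(q)$ entries on $F$, and zeros elsewhere. This vector is always feasible. It suffices to show that w.h.p. no convex set $P$ with
$$\Pr(Z\in P)\ge e^{-\eta qT/16}$$
is pruned.

For such a set, $\bar z=\mathbb E[Z\mid Z\in P]$ belongs to $P$. For $D\subset F$ and real $a$, Jensen's inequality gives
$$a\bar z(D)\le\log\frac{\mathbb Ee^{aZ(D)}}{\Pr(Z\in P)}\le q|D|(e^a-1)+\frac{\eta qT}{16}.$$
Taking $a=1$ and $D=F$ gives $\bar z(F)\le qT$, since $|F|\le T/2$. Taking $a=-1$ and $D=\{t\in F:\bar z_t<q/2\}$ gives $|D|\le\eta T/2$, since $1/2-1/e>1/8$.

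Add to this $D$ the $3m=o(T)$ dates within distance 1 of a true break, and let $f$ be given by Lemma 5. Wherever $f$ jumps,
$$|\Delta f_t|_\infty\le K/\rho^3=Mq/2\le M\bar z_t.$$
So $(\beta^*+f,\bar z)$ is a relaxed point. It has $\|f\|^2=O(\lambda\kappa)$ and $|\bar z|=O(\kappa)$. By Lemma 1, uniformly in $P$,
$$\Phi\le-\frac{\gamma T}{2\rho^2}+\lambda qT+o_p(\lambda\kappa)\le-c\lambda\kappa+o_p(\lambda\kappa).$$
Since $\mathrm{OPT}=o_p(\lambda\kappa)$, the set $P$ is not pruned. ∎

## Appendix E: Proof of Theorem 4

In this model we can take $\xi=u$, and $\Phi=\lambda(|z|-m)-G(h)$ exactly.

**Claim 1.** $N_{\rm cnt}=O_p(e^{CR}\log\lambda)$.

Branching on sums of variables is an established device (Beale and Tomlin, 1970; Yang, Boland and Savelsbergh, 2021). We apply it at every dyadic scale.

*The tree.* Let $c_0=\underline J^2/4$, and use windows with $w=\lceil\lambda/c_0\rceil$. Partition the dates into $n_0\le CR$ intervals of length at most $\lambda^3$, none of which meets two windows. This can be done by cutting midway between the true breaks and then subdividing. If $T/I_{\min}=O(m+1)$, consecutive intervals of length $\lfloor\min(\lambda^3,I_{\min}/2)\rfloor$ also work.

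Let $b_0$ be the least power of two with $b_0\ge\lambda^3$. For $b=b_0,b_0/2,\dots,1$, cut each initial interval from the left into *$b$-blocks* of length $b$, the last possibly shorter. Let $\bar k=\lceil CR\rceil$ be the bound on $|z|$ in Lemma 4(i). A *$b$-profile* prescribes a nonnegative integer value of $z(I)$ for every $b$-block $I$, with total at most $\bar k$.

First branch on $|z|\le\bar k$ or $|z|\ge\bar k+1$. The second child is pruned w.h.p. Split the first, block by block, into its $\binom{\bar k+n_0}{n_0}$ profiles at scale $b_0$. Split each unpruned $b$-profile into its refinements at scale $b/2$. There are at most $\prod_I(z(I)+1)\le2^{\bar k}$ of these. Each split can be carried out by count branchings with one leaf per profile.

All 1-profiles are pruned. So, if $L_b$ is the number of unpruned $b$-profiles, w.h.p.
$$N_{\rm cnt}\le1+2^{\bar k+n_0}+2^{\bar k}\sum_bL_b.$$
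There are $O(\log\lambda)$ scales. By Markov's inequality it remains to show that $\mathbb EL_b\le e^{CR}$.

*A single profile.* Fix a $b$-profile, and let $O$ be the set of its blocks with positive count. Let $d_j$ be the smaller of $w$ and the distance from $t_j$ to these blocks. At any relaxed point of the profile, $\beta$ is constant on $(t_j-d_j,t_j+d_j]$. Hence $\frac12\|h\|^2\ge c_0\sum_jd_j$.

Cut the sample after each $t_j$ and after the first and last date of each block in $O$. Give weight $b^{1/3}$ to the pieces inside these blocks. Give weight $\infty$ to the other pieces, on which $h$ is constant. There are at most $CR$ pieces, and
$$\sum_I|I|/\rho_I^2\le\bar kb^{1/3},\qquad\sum_I\rho_IV_I(h)\le M\bar kb^{1/3}.$$
By (3) with $a=1/2$,
$$\Phi\ge X(O)-2\mathcal E-M\bar kb^{1/3},\qquad\text{where }X(O)=c_0\sum_jd_j+\lambda(|O|-m).$$
Lemma 3 gives $\Pr\{\mathcal E>Cb^{1/3}(R+x)\}\le e^{-x}$, and this bound is trivial for $x<0$. An unpruned profile contains a point with $\Phi<0$. Therefore
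$$\Pr(\text{the profile is not pruned})\le e^{CR-\vartheta X(O)},\qquad\vartheta=cb^{-1/3}.$$

*Summing over profiles.* At most $2^{\bar k}$ profiles share a given $O$. For each $j$ with $d_j<w$, mark a block of $O$ nearest to $t_j$. It meets $W_j$, so the marked blocks are distinct. Let $O'$ be the set of unmarked blocks in $O$. Since $c_0w\ge\lambda$,
$$X(O)\ge c_0\sum_{j:\,d_j<w}d_j+\lambda|O'|.$$
It follows that
$$\sum_Oe^{-\vartheta X(O)}\le(1+e^{-\vartheta\lambda})^{T/b+n_0}\prod_{j=1}^m\Big(1+\sum_{I:\,I\cap W_j\neq\emptyset}e^{-\vartheta c_0\operatorname{dist}(t_j,I)}\Big).$$
The first factor is at most $e^{CR}$, because $(T/b)\exp(-c\lambda b^{-1/3})\le CT/\lambda^3$ for all $b$. In each inner sum, the blocks of full length contribute at most $C$, because $\vartheta b\ge c$. There are at most $n_0$ shorter blocks in all, and each meets at most one window. So the product is at most $C^me^{n_0}$. This proves Claim 1.

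**Claim 2.** *If $m+\kappa\to\infty$, then $N_{\rm all}\ge e^{c(m+\kappa)}$ w.h.p.*

By Theorem 3 we may assume $m\ge\kappa$, so that $m\to\infty$ and $R\le3m$. We use the midpoint argument of Dey and Shah (2022). Here the nearly optimal solutions it requires are produced by the noise.

*The optimal solution.* Let $(\hat\beta,\hat z)$ be optimal, put $\hat h=\hat\beta-\beta^*$, and let $r=\lfloor I_{\min}/3\rfloor$. Lemma 4 gives $\|\hat h\|^2\le C\lambda m$ w.h.p. Hence all but $o_p(m)$ of the disjoint ranges $(t_j-r,t_j+r]$ satisfy
$$\sum_{t_j-r<t\le t_j+r}\hat h_t^2\le\sqrt{\lambda r}=o(r).\tag{12}$$
On such a range $\hat\beta$ cannot be constant. Since $|\hat z|\le m+o_p(m)$, all but $o_p(m)$ indices $j$ satisfy (12) and have exactly one date $\tau_j$ with $|\tau_j-t_j|<r$ and $\hat z_{\tau_j}=1$. Call these indices *regular*.

For regular $j$, let $a_j,a_j'$ be the fitted levels before and after $\tau_j$, and let $\alpha_j,\alpha_{j+1}$ be the true levels. Uniformly in $j$, we have $a_j=\alpha_j+o(1)$ and $a_j'=\alpha_{j+1}+o(1)$. Indeed, if $\tau_j\ge t_j$, then (12) gives first $a_j=\alpha_j+o(1)$, then $\tau_j-t_j=o(r)$, and then the statement for $a_j'$. The other case is symmetric.

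*Near ties.* Put $\zeta=\underline J^2/(100M)$. Let $\mathcal A_j$ be the event that $|y_{t_j+1}-(\alpha_j+\alpha_{j+1})/2|\le\zeta$ and, for all $1\le i<r$,
$$|u_{t_j-i+1}+\dots+u_{t_j}|\le i\underline J/4,\qquad|u_{t_j+2}+\dots+u_{t_j+i+1}|\le i\underline J/4.$$
These events are independent. Their probabilities are bounded away from zero, because the three conditions involve disjoint sets of errors and a centered Gaussian walk stays within $\pm i\underline J/4$ forever with positive probability. So w.h.p. there are $n\ge cm$ regular indices for which $\mathcal A_j$ occurs.

Take such an index and hold the fitted levels fixed. Moving the break from $t-1$ to $t$ changes the objective by
$$2(a_j'-a_j)\{y_t-(a_j+a_j')/2\}.$$
On $\mathcal A_j$, a break before $t_j$ is thus strictly improved by moving it to $t_j$. A break after $t_j+1$ is strictly improved by moving it to $t_j+1$. Both moves are feasible, so $\tau_j\in\{t_j,t_j+1\}$. Switching between these two dates costs at most $3M\zeta$ for large $T$.

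*Midpoints.* The switches generate $2^n$ feasible solutions, each with $\Phi\le\mathrm{OPT}+3M\zeta n$. Suppose two of them, with coefficients $\beta$ and $\beta'$, differ in at least $n/4$ switches. Then $\|\beta-\beta'\|^2\ge n\underline J^2/8$. Their midpoint is a relaxed point with
$$\Phi\le\mathrm{OPT}+3M\zeta n-\tfrac14\|\beta-\beta'\|^2\le\mathrm{OPT}+n\underline J^2\Big(\frac3{100}-\frac1{32}\Big)<\mathrm{OPT}.$$
Hence the solutions in any one pruned convex set lie in a Hamming ball of radius $n/4$. By Hoeffding's inequality this ball has at most $2^ne^{-n/8}$ elements. Therefore $N_{\rm all}\ge e^{n/8}$. ∎
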